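# Crossing Entropy for All-to-All Requests in BSTs: Tight Cost Bounds and a Near-Linear Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

When all requests in a binary search tree (BST) come from one source, entropy governs the cost of the best static tree. For requests between arbitrary pairs of nodes it does not: a matching without crossings can be served at unit cost per request, although its endpoints have large entropy. We ask how much crossings cost.

We define the *crossing entropy* $H_\times$ of a request sequence by counting, for each request, the requests that cross or touch it. For every sequence, the best static BST has average cost between $H_\times-2\log_2(H_\times+2)-4$ and $H_\times+O(1)$. Both bounds are tight up to an additive constant. A randomized near-linear-time algorithm attains the upper bound in expectation.

For adaptive BSTs with a fixed restructuring cost, this determines the offline optimum of every sequence to the same precision. In the online setting, suppose the possible pairs are known and each crosses or touches at most $\Delta$ of them. Then one random static tree is $(2\log_2\Delta+O(1))$-competitive against an oblivious adversary. For the worst such set of pairs, this is optimal up to an additive constant once there are sufficiently many nodes.

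## 1 Introduction

The cost of a binary search tree that is searched from its root is well understood. Mehlhorn [7] bounded the optimal average cost from both sides in terms of the entropy $H$ of the requests, and Bayer [1] showed that it lies between $H-\log_2 H-O(1)$ and $H+O(1)$.

BSTs also serve as network topologies, where a request joins two nodes and costs their distance. Schmid et al. [9] introduced this setting with SplayNet. They bounded the cost from above by the entropies of the sources and destinations, and from below by conditional entropies and cut quantities. They also identified non-crossing matchings as an easy case.

Shiran [11] studies such trees when every restructuring has a fixed cost $C(n)$. That analysis uses two facts about static trees. Its offline upper bound applies Mehlhorn's theorem to the endpoints of the requests. Its online lower bound uses the fact that a non-crossing matching can be served at unit cost. These facts describe opposite extremes: requests from one source all touch each other, while the pairs of a non-crossing matching never do. We ask whether one formula covers both extremes and everything between them.

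The closest earlier result is due to Bose, Douïeb, Iacono and Langerman [2]. They study static trees in which each search starts where the previous one ended, the *lazy finger* model. They characterize the optimal cost up to a constant factor, as a minimum over all assignments of weights to the nodes. They also compute an optimal tree in $O(m+n^3)$ time and ask whether it can be computed or approximated faster. Iacono and Langerman [5] later showed that the online algorithm Greedy matches this cost up to a constant factor on long sequences. In graph drawing, Firman et al. [3] triangulate a polygon whose chords have few crossings each. In our terms, they bound the load of each tree edge, whereas we bound the lengths of the routes.

**In this work**, we give an explicit formula $H_\times$ that involves no optimization and has the exact leading constant. For $m$ requests on $n$ nodes, our results are as follows.

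- **Offline upper bound.** In Section 3.1, we build a random static BST of expected cost at most $m(H_\times+211)$. The time is $O(n+m+q\log m)$, where $q$ is the number of distinct pairs.

- **Offline lower bound.** In Section 3.2, we show that every static BST costs at least
$$m\bigl(H_\times-2\log_2(H_\times+2)-4\bigr).$$
Our algorithm is therefore a constant-factor approximation in expectation, and its ratio tends to $1$ as the optimal average cost grows. This answers the approximation part of the question in [2].

- **The price of crossings.** If the requests form a matching and request $r$ is crossed $\operatorname{cr}(r)$ times, the optimal static cost is
$$2\sum_r\log_2\bigl(1+\operatorname{cr}(r)\bigr)\pm O(m).$$

- **Adaptive trees.** In Section 3.3, we extend the general bounds to offline algorithms with restructuring cost $C(n)$. In Section 4, we consider known sets of pairs in which each pair crosses or touches at most $\Delta$ pairs. The worst-case randomized competitive ratio over such sets is $2\log_2\Delta\pm O(1)$, provided $\Delta\ge2$ and $\lfloor n/(2\Delta)\rfloor\ge 2C(n)\log_2\Delta$.

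We have not optimized the additive constants.

## 2 Models & Definitions

Logarithms are to base $2$, and $\log^+x=\max\{0,\log x\}$. Terms of the form $0\log(\cdot)$ are zero.

### 2.1 All-to-all model

We use the model of [11]. The topology is a BST on $V=\{1,\dots,n\}$. A request joins two distinct nodes and costs their distance in the current tree. Direction does not affect the cost, so we write a request as $r=(u_r,v_r)$ with $u_r<v_r$. A sequence $\sigma$ consists of $m\ge1$ requests. Counts and sums over requests include repetitions.

Let $\mathrm{STAT}(\sigma)$ be the least cost of serving $\sigma$ with a single BST. An adaptive algorithm may replace its tree by any other BST at cost $C=C(n)>0$. An offline algorithm knows $\sigma$ and chooses its first tree freely. Its optimal cost is
$$\mathrm{OPT}(\sigma)=\min\Bigl(kC+\sum_{i=1}^{k+1}\mathrm{STAT}(\sigma^i)\Bigr),$$
where the minimum is over all partitions of $\sigma$ into consecutive nonempty stages $\sigma^1,\dots,\sigma^{k+1}$.

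### 2.2 Crossing entropy

Requests $(u,v)$ and $(u',v')$ *cross* if $u<u'<v<v'$ or $u'<u<v'<v$. They *meet* if they cross or share an endpoint. Let $N(r)$ be the number of requests that meet $r$, including $r$ itself. Let $f(u)$ be the number of requests with an endpoint at $u$.

**Definition 2.1.** The *crossing entropy* of $\sigma$ is
$$H_\times(\sigma)=\frac1m\sum_{r}\log\frac{N(r)^2}{f(u_r)\,f(v_r)}.$$

Every term is nonnegative, since $N(r)\ge f(u_r),f(v_r)$. Since $N(r)\le m$, the crossing entropy is at most the entropy of the sources plus that of the destinations. The two extremes from the introduction are special cases.

- If all requests have the same source $s$, then $N(r)=f(s)=m$, and $H_\times$ is the entropy of the destinations.
- If $\sigma$ is a *matching*, meaning that $f(u)\le1$ for all $u$, then $H_\times=\frac2m\sum_r\log(1+\operatorname{cr}(r))$. This vanishes exactly when there are no crossings.

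### 2.3 Competitive Ratio

An online algorithm chooses each tree before seeing the request that the tree will serve. A randomized online algorithm is *$\rho$-competitive* on a set $\mathcal D$ of pairs if
$$\mathbb E[\mathrm{ALG}(\sigma)]\le\rho\,\mathrm{OPT}(\sigma)+\gamma$$
for every fixed sequence $\sigma$ of pairs from $\mathcal D$, where $\gamma$ does not depend on $\sigma$. Unlike [11], we allow this additive term.

## 3 Analysis of offline algorithms

We first treat a single tree and then allow restructuring. Proofs of statements marked $\star$ are in the appendix.

**Theorem 3.1.** *For every sequence $\sigma$,*
$$H_\times(\sigma)-2\log\bigl(H_\times(\sigma)+2\bigr)-4\;\le\;\frac{\mathrm{STAT}(\sigma)}m\;\le\;H_\times(\sigma)+211 .$$
*For matchings, the lower bound improves to $H_\times(\sigma)-13$.*

The theorem follows from Lemmas 3.7, 3.10 and 3.11.

### 3.1 Upper bound

A request *leaves* a set of nodes if exactly one of its endpoints lies in the set. Let $c(I)$ be the number of requests leaving $I$.

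Given a list of consecutive intervals, called *blocks*, a *run* is a nonempty contiguous sublist. It is *proper* if it is not the whole list. Prefixes and suffixes of a run consist of whole blocks. For a run $R$, let $c(R)$ refer to the union of its blocks, and put
$$A(R)=\sum_{B\in R}c(B).$$
A run $R$ of at least two blocks is

- *folded* if some proper suffix $S$ has $c(S)\ge2c(R)$;
- *dense* if $A(R)\ge2c(R)$.

Repeatedly merging runs into single blocks produces a *hierarchy*: an ordered tree of intervals, called *clusters*, whose leaves are the single nodes. The other clusters are *inner*, and for them $A(I)$ denotes the value of $A$ on their children. The *home* of a request is the smallest cluster containing both its endpoints. The difference $A(I)-c(I)$ is twice the number of requests with home $I$, so every hierarchy satisfies
$$\sum_{I\text{ inner}}\bigl(A(I)-c(I)\bigr)=2m. \tag{1}$$

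The algorithm merges folded runs first. This keeps clusters from cutting through large bundles of requests that have few crossings. It then merges dense runs, after which weight balancing inside each cluster is nearly optimal.

> **Algorithm 1: Static BST of expected cost at most $m(H_\times+211)$**
>
> 0. Set aside the nodes with $f(u)=0$ and renumber the others as $1,\dots,n$. For each $u\ge2$, add $f(u)$ copies of the request $(u-1,u)$. Steps 1–3 use the enlarged sequence $\sigma'$.
> 1. Start with the single nodes as blocks. While more than one block remains, merge an inclusion-minimal folded run. Call the resulting hierarchy $\mathcal F_1$.
> 2. For each inner cluster $I$ of $\mathcal F_1$, start with its children as blocks. While some proper run is dense, merge an inclusion-minimal one into a *new* cluster. The remaining blocks become the children of $I$. Call the resulting hierarchy $\mathcal F_2$.
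> 3. Join each inner cluster of $\mathcal F_2$ to its children by the binary tree of Lemma 3.5, giving child $J$ weight $c(J)$. This yields a binary tree $T^*$ with leaves $1,\dots,n$.
> 4. For each $u\ge2$, move the label $u$ to the lowest common ancestor of leaves $u-1$ and $u$. Delete the leaves $2,\dots,n$. Attach the nodes set aside in Step 0 at the appropriate empty child positions.

Step 1 can always proceed, because $c(V)=0$ makes the whole list folded.

Lemmas 3.2, 3.4 and 3.6 analyze Steps 1–3 on an arbitrary sequence that contains every pair $(u-1,u)$. In these lemmas, $m$, $f$, $N$ and $H_\times$ refer to that sequence, and every interval $I\ne V$ has $c(I)\ge1$.

**Lemma 3.2.** *The hierarchies have the following properties.*

*(a) Let $Q$ be a proper run of children in $\mathcal F_1$. Every suffix $S$ of $Q$ has $c(S)\le2c(Q)$, and every prefix $P$ has $c(P)\le3c(Q)$.*

*(b) Split the children of an inner cluster $I$ of $\mathcal F_1$ into a nonempty prefix $P$ and a nonempty suffix $P'$. Suppose $w$ requests join $P$ to $P'$, and $o$ and $o'$ requests leave $I$ from $P$ and $P'$, respectively. Then $\min\{o,o'\}\le3w$.*

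*(c) Every proper run $Q$ of children in $\mathcal F_2$ has $A(Q)\le2c(Q)$.*

*(d) The sum of $c$ over the inner clusters of $\mathcal F_1$ is at most $m$. Its sum over the new clusters is at most $2m$.*

Property (b) is an interval version of the well-linkedness used in hierarchical graph decompositions such as Räcke's [8].

*Proof.* (a) By minimality $Q$ is not folded, which gives the bound for suffixes. For a prefix, $c(P)\le c(Q)+c(Q\setminus P)\le3c(Q)$.

(b) The children of $I$ form a folded run, so some proper suffix $S$ has $c(S)\ge2(o+o')$. If $S\subseteq P'$, then (a) gives $c(S)\le2c(P')=2(o'+w)$, so $o\le w$. Otherwise $S$ consists of $P'$ and a suffix of $P$. Then $c(S)\le(o'+w)+2(o+w)$, so $o'\le3w$.

(c) A single block has $A=c$. A longer proper run is not dense, by minimality or by the stopping rule of Step 2.

(d) With $I$ and $S$ as in (b), at least $c(S)-c(I)\ge c(I)$ requests have home $I$ in $\mathcal F_1$. This gives the first bound. A new cluster $J$ has $c(J)\le A(J)-c(J)$, so (1) gives the second. ∎

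**Lemma 3.3.**$^\star$ *Let $c$ be a positive integer and $\kappa\ge1$. Take at most $c$ positive numbers $y_j$ such that, for every $t>0$, at most $\kappa t$ of them are at most $t$. Then $\sum_j\log^+(c/y_j)\le c\log(\kappa e)$.*

For a request $r$, let $J_r\ni u_r$ and $J'_r\ni v_r$ be the children of its home in $\mathcal F_2$. Its *span* $D(r)$ is the value of $A$ on the run from $J_r$ to $J'_r$, inclusive. The main step of the analysis compares spans with crossings.

**Lemma 3.4.** $\displaystyle\sum_r\log\frac{D(r)}{N(r)}\le20m.$

*Proof.* Let $B\ni u_r$ and $B'\ni v_r$ be disjoint intervals, and let $M$ be the set of nodes between them. Any request from $M$ to a node outside $B\cup M\cup B'$ crosses $r$. Hence
$$c(M),\quad c(B\cup M),\quad c(M\cup B')\;\le\;N(r)+c(B)+c(B'). \tag{2}$$
Apply this to $J_r$ and $J'_r$. Together with Lemma 3.2(c), it gives
$$D(r)\le c(J_r)+c(J'_r)+2c(M)\le8\max\{N(r),c(J_r),c(J'_r)\}.$$

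Let $B_r\ni u_r$ and $B'_r\ni v_r$ be the children of the home of $r$ in $\mathcal F_1$. Put $\mu(r)=\max\{N(r),c(B_r),c(B'_r)\}$. Then
$$\log\frac{D(r)}{N(r)}\le3+\left(\log^+\frac{c(J_r)}{\mu(r)}+\log^+\frac{c(J'_r)}{\mu(r)}\right)+\log\frac{\mu(r)}{N(r)}. \tag{3}$$

*The bracket in (3) sums to at most $11m$.* If $J_r=B_r$, its term vanishes. Otherwise $J_r$ is a new cluster, created while Step 2 processed the $\mathcal F_1$-home of $r$. The same holds for $J'_r$.

Fix a new cluster $J$ created while processing $I$, and fix $t>0$. We count the requests that leave $J$, have $\mathcal F_1$-home $I$, and satisfy $\mu\le t$.

- Among those with left endpoint in $J$, choose $r$ with $u_r$ smallest. Let $Q$ be the run of $\mathcal F_1$-children of $I$ from $B_r$ up to, but excluding, $B'_r$. It is proper, and $c(Q)\le3t$ by (2). All requests in this group leave $Q\cap J$, which is a prefix of $Q$. By Lemma 3.2(a), there are at most $9t$ of them.
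- Among those with right endpoint in $J$, choose $r$ with $v_r$ largest. Let $Q$ be the run that starts after $B_r$ and ends with $B'_r$. Again $c(Q)\le3t$. All requests in this group leave the suffix $Q\cap J$, so there are at most $6t$.

By Lemma 3.3 with $\kappa=15$, the terms involving $J$ sum to at most $c(J)\log(15e)$. By Lemma 3.2(d), the total is at most $2m\log(15e)\le11m$.

*The last term in (3) sums to at most $6m$.* Suppose $r$ leaves an inner cluster $I$ of $\mathcal F_1$ from its child $B$. Define $g(r,I)=\max\{N(r),c(B)\}$.

Along the chain $\{u_r\}=I_0\subset\dots\subset I_p=B_r$ in $\mathcal F_1$, we have $c(I_0)=f(u_r)\le N(r)$. Telescoping gives
$$\log\frac{\max\{N(r),c(B_r)\}}{N(r)}\le\sum_{i=1}^p\log^+\frac{c(I_i)}{g(r,I_i)}.$$
The same holds at $v_r$. Summing over all requests,
$$\sum_r\log\frac{\mu(r)}{N(r)}\le\sum_{I\text{ inner in }\mathcal F_1}\ \sum_{r\text{ leaving }I}\log^+\frac{c(I)}{g(r,I)}. \tag{4}$$

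Fix $I\neq V$, and order the requests leaving it by their endpoint in $I$. Suppose $r$ leaves from child $B$ and $g(r,I)\le t$. Split the children of $I$ immediately before $B$. A request joining the two parts either leaves $B$ or has its endpoints on opposite sides of $B$. In the second case it crosses $r$, because the other endpoint of $r$ lies outside $I$.

Thus $w\le2t$ in Lemma 3.2(b), and $\min\{o,o'\}\le6t$. If $B$ is the first child, the latter holds with $o=0$. So $r$ is among the first $7t$ or the last $6t$ requests in the order. Lemma 3.3 with $\kappa=13$ and Lemma 3.2(d) now bound (4) by $m\log(13e)\le6m$.

The three parts of (3) total at most $3m+11m+6m$. ∎

Step 3 uses the midpoint code of Gilbert and Moore [4] with a random shift. Weighted treaps [10] give similar bounds up to a constant factor, but we need leading constant $1$.

**Lemma 3.5.**$^\star$ *Let $a_1,\dots,a_k$ be positive integers with sum $A$, where $k\ge2$. There is a random full binary tree with leaves $1,\dots,k$, in this order, in which leaf $i$ has depth at most $\log(A/a_i)+4$, and leaves $i<j$ have expected distance at most*
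$$\log\frac{(a_i+\dots+a_j)^2}{a_ia_j}+10.$$

**Lemma 3.6.** *Routing the requests between the leaves of $T^*$ has expected cost at most $m(H_\times+65)$.*

*Proof.* Let $\{u_r\}=I_0\subset\dots\subset I_p=J_r$ be the chain in $\mathcal F_2$. By Lemma 3.5, the distance from leaf $u_r$ to the vertex representing $J_r$ is at most
$$\sum_{i=1}^p\left(\log\frac{A(I_i)}{c(I_{i-1})}+4\right)=\log\frac{c(J_r)}{f(u_r)}+\sum_{i=1}^p\left(\log\frac{A(I_i)}{c(I_i)}+4\right).$$
The same holds at $v_r$. The expected distance between $J_r$ and $J'_r$ is at most $\log\frac{D(r)^2}{c(J_r)c(J'_r)}+10$.

Add these three bounds and sum over $r$. Each inner cluster $I\ne V$ occurs in $c(I)$ chains, so the expected cost is at most
$$\sum_r\log\frac{D(r)^2}{f(u_r)f(v_r)}+10m+\sum_{I\ne V\text{ inner}}c(I)\left(\log\frac{A(I)}{c(I)}+4\right).$$
The first sum is at most $mH_\times+40m$ by Lemma 3.4. For the last sum, use $c\log(A/c)\le(A-c)\log e$. By (1) and Lemma 3.2(d), it is at most $2m\log e+12m\le15m$. ∎

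We now return to the original sequence. The requests added in Step 0 pay for moving the labels in Step 4.

**Lemma 3.7.** *For every $\sigma$, Algorithm 1 outputs a BST of expected cost at most $m(H_\times(\sigma)+211)$.*

*Proof.* In symmetric order, the lowest common ancestor of leaves $u-1$ and $u$ lies between these leaves. So Step 4 produces a BST.

Write $d^*$ for the distance between leaves of $T^*$. Label $u$ moves by at most $d^*(u-1,u)$, and attaching the unrequested nodes changes no distance. The output therefore serves $\sigma$ at cost at most
$$\sum_{r\in\sigma}d^*(u_r,v_r)+\sum_{u\ge2}f(u)\,d^*(u-1,u).$$
This is exactly the cost of $\sigma'$ in $T^*$.

Let primes refer to $\sigma'$. We have $m'\le3m$, $f'\ge f$ and $\sum_uf'(u)\le6m$. An added request crosses nothing. Hence an original request $r=(u,v)$ satisfies
$$N'(r)\le N(r)+\bigl(f'(u)-f(u)\bigr)+\bigl(f'(v)-f(v)\bigr)\le N(r)\,\frac{f'(u)}{f(u)}\,\frac{f'(v)}{f(v)},$$
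where we used $N(r)\ge f(u),f(v)$. By concavity, the terms of the original requests in Definition 2.1 grow in total by at most
$$\sum_uf(u)\log\frac{f'(u)}{f(u)}\le2m\log3\le4m.$$

An added request $(u-1,u)$ has $N'\le s_u:=f'(u-1)+f'(u)$. Both summands of $s_u$ are at least $f(u)$, and the larger is at least $s_u/2$. So its $f(u)$ copies contribute at most $f(u)\log(2s_u/f(u))$. This is at most $s_u$, because $\log(2y)\le y$ for $y\ge2$. Finally, $\sum_us_u\le12m$.

Thus $m'H_\times(\sigma')\le mH_\times(\sigma)+16m$. Lemma 3.6 adds at most $65m'\le195m$. ∎

**Lemma 3.8.**$^\star$ *Algorithm 1 can be implemented on a word RAM in time $O(n+m+q\log m)$, where $q$ is the number of distinct pairs in $\sigma$.*

### 3.2 Lower bound

Fix any BST, and let $L\ge1$ be its average cost on $\sigma$. The *top* of a request is the highest node on its path. For a node $z$, define:

- $\tau(z)$, the number of requests with top $z$;
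- $c(z)$, the number of requests using the edge from $z$ to its parent, which is zero at the root;
- $\lambda(z)=c(z)+\tau(z)$, the number of requests whose path contains $z$.

We first show that, on average, the load at the top of a request accounts for everything the request meets.

**Lemma 3.9.** $\displaystyle\sum_r\log N(r)\le\sum_z\tau(z)\log\lambda(z)+m\log e.$

*Proof.* Requests that meet have intersecting paths. Indeed, two disjoint paths are separated by a tree edge. The subtree below that edge is an interval containing both endpoints of one request and neither endpoint of the other, so the requests do not meet.

If two paths intersect, the top of one lies on the other. So a request $r$ with path $P$ and top $z^*$ satisfies
$$N(r)\le\lambda(z^*)+\sum_{z\in P\setminus\{z^*\}}\tau(z).$$

Let $z_0,\dots,z_p=z^*$ be the upward path from $u_r$, and put
$$U_j=\lambda(z_j)\prod_{i<j}\frac{\lambda(z_i)}{c(z_i)}.$$
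We claim that $U_j\ge\lambda(z_j)+\sum_{i<j}\tau(z_i)$. This holds for $j=0$. If it holds for $j$, then $U_j\ge c(z_j)+\sum_{i\le j}\tau(z_i)$. Multiplying by $\lambda(z_{j+1})/c(z_j)\ge1$ proves it for $j+1$.

Writing $\Pi=\prod_{i<p}\lambda(z_i)/c(z_i)\geq 1$, we get $\sum_{i<p}\tau(z_i)\le\lambda(z^*)(\Pi-1)$. Define $\Pi'$ in the same way from $v_r$. Then
$$N(r)\le\lambda(z^*)(\Pi+\Pi'-1)\le\lambda(z^*)\,\Pi\,\Pi'.$$
Take logarithms and sum over $r$. The products contribute
$$\sum_zc(z)\log\left(1+\frac{\tau(z)}{c(z)}\right)\le\log e\sum_z\tau(z)=m\log e. \qquad ∎$$

**Lemma 3.10.** *Every BST satisfies $H_\times\le L+2\log(L+2)+4$. Consequently, $L\ge H_\times-2\log(H_\times+2)-4$.*

*Proof.* Let $\alpha(z)\le\beta(z)$ be the values of $c$ at the two children of $z$, with zero for a missing child. Counting the requests through $z$ in two ways gives
$$a(z):=\alpha(z)+\beta(z)+f(z)=c(z)+2\tau(z).$$
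At every node, therefore,
$$2\tau\log\lambda\le(a-c)\log a\le a\log a-c\log c.$$
We also have
$$\sum_zc\log c=\sum_z(\alpha\log\alpha+\beta\log\beta),\qquad \sum_r\log\bigl(f(u_r)f(v_r)\bigr)=\sum_zf\log f.$$
Combining these with Lemma 3.9 yields
$$mH_\times\le\sum_zE(z)+2m\log e,\qquad E=\alpha\log\frac a\alpha+\beta\log\frac a\beta+f\log\frac af. \tag{5}$$

Apply Gibbs' inequality with the distribution $\left(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon\right)$:
$$E\le(\alpha+\beta)\log\frac2{1-\varepsilon}+f\log\frac1\varepsilon.$$
Here $\sum_z(\alpha+\beta)=mL$ and $\sum_zf=2m$. Choosing $\varepsilon=2/(L+2)$ gives
$$H_\times\le L+L\log\left(1+\frac2L\right)+2\log\frac{L+2}2+2\log e\le L+2\log(L+2)+4.$$
The second claim follows from the first if $L\le H_\times$, and is trivial otherwise. ∎

The next two lemmas show that neither general bound of Theorem 3.1 can be improved by more than an additive constant.

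**Lemma 3.11.**$^\star$ *If $\sigma$ is a matching, every BST satisfies $L\ge H_\times-13$.*

**Lemma 3.12.**$^\star$ *There are sequences with arbitrarily large $H_\times$ for which $\mathrm{STAT}/m\le H_\times-2\log(H_\times+2)+12$.*

### 3.3 Adaptive trees

Define
$$\Phi(\sigma)=\frac1m\min\Bigl(kC+\sum_{i=1}^{k+1}|\sigma^i|\,H_\times(\sigma^i)\Bigr),$$
where the minimum is over partitions into consecutive stages. This quantity makes no reference to trees. The offline bounds of [11] concern worst-case sequences, while $\Phi$ describes each sequence individually.

**Theorem 3.13.** *For every sequence $\sigma$ and every restructuring cost $C$,*
$$\Phi-2\log(\Phi+2)-4\le\frac{\mathrm{OPT}(\sigma)}m\le\Phi+211.$$

*Proof.* For the upper bound, apply Lemma 3.7 to each stage of a partition attaining $\Phi$.

For the lower bound, take an optimal schedule and let $L_i$ be its average routing cost in stage $i$. By Lemma 3.10 and concavity,
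$$m\Phi\le kC+\sum_i|\sigma^i|\bigl(L_i+2\log(L_i+2)+4\bigr)\le\mathrm{OPT}+2m\log\left(\frac{\mathrm{OPT}}m+2\right)+4m.$$
This implies the claim if $\mathrm{OPT}/m\le\Phi$, and the other case is trivial. ∎

## 4 Analysis of online algorithms

When any pair may be requested, deterministic online algorithms have competitive ratio $\Omega(\log n)$ [11]. We now restrict the requests to a known set $\mathcal D$ of pairs and allow randomization. Call $\mathcal D$ *$\Delta$-sparse* if each of its pairs meets at most $\Delta$ pairs of $\mathcal D$, itself included.

**Theorem 4.1.**

*(a) For every $\Delta$-sparse $\mathcal D$, there is a distribution over BSTs in which every pair of $\mathcal D$ has expected distance at most $2\log\Delta+211$. Drawing one tree and keeping it is $(2\log\Delta+211)$-competitive on $\mathcal D$.*

*(b) If $\Delta\ge2$ and $\lfloor n/(2\Delta)\rfloor\ge2C\log\Delta$, there is a $\Delta$-sparse $\mathcal D$ on which no randomized online algorithm has competitive ratio below $2\log\Delta-14$.*

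*Proof.* (a) Take a sequence over $\mathcal D$ in which pair $r$ occurs $w(r)$ times. Then $f(u_r),f(v_r)\ge w(r)$. Summing over the distinct pairs that occur and using concavity,
$$H_\times\le2\sum_r\frac{w(r)}m\log\frac{N(r)}{w(r)}\le2\log\sum_r\frac{N(r)}m\le2\log\Delta.$$
The last step holds because each request is counted in $N(r)$ for at most $\Delta$ distinct pairs $r$.

By Theorem 3.1, every rational probability distribution on $\mathcal D$ admits a BST with average distance at most $2\log\Delta+211$. There are finitely many BSTs, so continuity extends this to all distributions. The minimax theorem then gives the required distribution over trees.

Every request costs the offline algorithm at least $1$. The cost of reaching the chosen tree is absorbed in the additive term.

(b) We may assume $2\log\Delta>14$. Form $b=\lfloor n/(2\Delta)\rfloor$ disjoint groups of $2\Delta$ consecutive nodes. In each group, pair the $i$-th node with the $(\Delta+i)$-th for $1\le i\le\Delta$. The resulting set is $\Delta$-sparse.

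The pairs of one group form a matching with crossing entropy $2\log\Delta$. By Lemma 3.11, their average distance in any BST is at least $2\log\Delta-13$.

In each round, request one independent, uniformly random pair from each group. Any online algorithm pays at least $b(2\log\Delta-13)$ per round in expectation.

The offline algorithm restructures once per round. It places the $2b$ endpoints in increasing order on a right-going path, and so pays at most $b+C$. Letting the number of rounds grow shows that the ratio is at least
$$\frac{2\log\Delta-13}{1+C/b}\ge2\log\Delta-13-\frac{2C\log\Delta}b\ge2\log\Delta-14. \qquad ∎$$

## 5 Conclusion

Crossing entropy plays the role for pairwise requests that entropy plays for a single source. It gives the optimal average static cost up to a logarithmic lower-order term, and up to an additive constant for matchings. A tree meeting the upper bound in expectation can be built in near-linear time.

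Two questions remain. The first is how small the additive constant in the upper bound can be made. The second is whether a near-linear-time algorithm can come within $O(m)$ of the optimal static cost on every sequence, as Algorithm 1 does on matchings.

## A Appendix

### Omitted Proofs

*Proof of Lemma 3.3.* The $j$-th smallest number is at least $j/\kappa$. Since $c!\ge(c/e)^c$, the sum is at most $\sum_{j=1}^c\log(\kappa c/j)\le c\log(\kappa e)$. ∎

*Proof of Lemma 3.5.* Choose $h$ with $4A\le2^h<8A$, and draw $\theta$ uniformly from $\{0,\dots,2^{h-1}-1\}$. Put
$$p_i=2(a_1+\dots+a_{i-1})+a_i+\theta<2^h.$$
Take the binary trie of these $h$-bit numbers and suppress the vertices with one child. Heights below refer to the trie before suppression.

Every other number differs from $p_i$ by more than $a_i$. So all branching ancestors of leaf $i$ have height greater than $\lfloor\log a_i\rfloor$. Its final depth is at most $h-\lfloor\log a_i\rfloor\le\log(A/a_i)+4$.

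Let $\ell$ be the height of the lowest common ancestor of leaves $i<j$, and let $D=a_i+\dots+a_j$. Their final distance is at most $2\ell-\lfloor\log a_i\rfloor-\lfloor\log a_j\rfloor$. For $s<h$, the shift is uniform modulo $2^s$, so
$$\Pr[\ell>s]\le\frac{p_j-p_i}{2^s}\le\frac{2D}{2^s}.$$
For $s\ge h$ this probability is zero. Hence $\mathbb E[\ell]\le\lceil\log(2D)\rceil+2\le\log D+4$, and the claim follows. ∎

*Proof of Lemma 3.8.* Radix sort the requests in $O(n+m)$ time, and from then on process equal requests together. After Step 0 there are $O(q)$ nodes and distinct pairs.

*The sweep.* Steps 1 and 2 both scan their initial blocks $B_1,B_2,\dots$ from left to right. After adding $B_j$, repeatedly merge the shortest eligible run that ends with the last block. Here eligible means folded in Step 1, and dense and proper in Step 2. By induction, no eligible run ends at an earlier block, so each merged run is inclusion-minimal.

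Call $i\le j$ *active* if a current block starts with $B_i$. For active $i$, maintain $X_i=c(B_i\cup\dots\cup B_j)$. To add $B_j$, activate $j$ with value $0$ and add $c(B_j)$ to all values. Then, for each request joining an earlier $B_{i'}$ to $B_j$, subtract $2$ from all $X_i$ with $i\le i'$. A merge deactivates all indices of the run except its first. Each index is deactivated at most once.

*Step 1.* We need the largest active $i$ such that $X_{i'}\ge2X_i$ for some active $i'>i$. Use a segment tree with range additions. Each segment stores, over its active indices,
$$\min X,\qquad\max X,\qquad\max_{i<i'}(X_{i'}-2X_i).$$
Let $X^*$ be the largest active value to the right of a segment. The segment contains a suitable $i$ exactly when its third value is nonnegative or $X^*\ge2\min X$. One descent therefore finds the required index in logarithmic time.

*Step 2.* Also maintain $Y_i=A(R_i)-2X_i$, where $R_i$ is the current run from index $i$ to the last block. We need the largest active $i$ with $Y_i\ge0$. A single block has $Y_i<0$, so it is never selected. Adding blocks and requests changes $Y$ by range additions. Merging $R_i$ subtracts $A(R_i)-X_i$ from $Y$ at all indices up to $i$.

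Each pair is processed only in its $\mathcal F_1$-home. That home and the two relevant children are found by a lowest common ancestor query [6] and binary search.

Both steps thus use $O(q)$ operations of logarithmic cost. The tries in Step 3 contain $O(q)$ numbers in total, each with $O(\log m)$ bits. Step 4 takes linear time. ∎

*Proof of Lemma 3.11.* Now $f(z)\in\{0,1\}$. In (5), group $\alpha$ with $f$ and use that binary entropy is at most $1$:
$$E\le a+\alpha\log\frac{\alpha+f}\alpha+f\log\frac{\alpha+f}f\le a+f\log e+\log(1+\alpha).$$

Fix an integer $t\ge1$, and mark the nodes with $\alpha(z)\ge t$. Both child subtrees of a marked node contain at least $t$ request endpoints. By induction, a subtree with $j\ge1$ marked nodes contains at least $(j+1)t$ endpoints. So at most $2m/t$ nodes are marked, and
$$\sum_z\log\bigl(1+\alpha(z)\bigr)\le\sum_{t\ge1}\frac{2m}t\log\left(1+\frac1t\right)\le\frac{\pi^2}3\,m\log e\le5m.$$
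Since $\sum_za(z)=mL+2m$, inequality (5) gives $H_\times\le L+7+4\log e\le L+13$. ∎

*Proof of Lemma 3.12.* Take the complete BST in which both subtrees of the root have $h$ levels. Give weight $2^{h-1-d}$ to each node at depth $d$ within its subtree. Request every pair $(u,v)$, with $u$ in the left subtree and $v$ in the right, as many times as the product of their weights.

The endpoints of a random request are independent. Each has a uniformly distributed depth, and entropy $(h-1)/2+\log h$. The complete tree has average cost $h+1$, and
$$H_\times=h-1+2\log h+2\,\mathbb E\left[\log\frac{N(r)}m\right].$$

Let $F$ and $F'$ be the cumulative distribution functions of the two endpoints. Every request $(u',v')$ with $u'\le u$ and $v'\le v$ meets $(u,v)$, so $N(r)/m\ge F(u_r)F'(v_r)$. Moreover,
$$\mathbb E\left[\log\frac1{F(u_r)}\right]\le\int_0^1\log\frac1t\,dt=\log e,$$
and the same holds for $F'$. Hence
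$$h+2\log h-7\le H_\times\le h-1+2\log h.$$
In particular, $H_\times+2\le3h$. It follows that
$$\frac{\mathrm{STAT}}m\le h+1\le H_\times-2\log h+8\le H_\times-2\log(H_\times+2)+12. \qquad ∎$$
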